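# Decentralized Multi-Level Compositional Optimization with Shared Levels: The Optimal Communication Cost of Depth Is √K

Claude

*Autonomous unpublished manuscript*

## Abstract

In many distributed compositional problems, every level of the objective is an average over devices. One gradient of a $K$-level objective then seems to require $\Theta(K)$ successive averaging operations, because each level must wait for the previous one. We show that the right number is $\Theta(\sqrt K)$. Under the standard Lipschitz and smoothness assumptions, and with no similarity between devices, our algorithm finds an $\epsilon$-stationary point in $O\big(\sqrt K\,L\Delta\,\epsilon^{-2}(1-\lambda)^{-1/2}\big)$ communication rounds after a logarithmic warm-up. It exchanges only vectors. We prove a lower bound of the same order for all randomized algorithms that use function values and Jacobian–vector products in sufficiently high dimension, even when messages have unlimited size. For evaluating a composition of nonexpansive levels, the optimal number of rounds is $\Theta\big(\sqrt{K\log(1/\epsilon)/(1-\lambda)}\big)$ when $\log(1/\epsilon)\le K$, and this lower bound also holds against unlimited local computation. With stochastic oracles, the algorithm has linear speedup in the number of devices and loses one logarithmic factor in rounds.

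## 1 Introduction

Multi-level compositional objectives arise in meta-learning, risk-averse learning and the training of deep networks. We study them on a network of $N$ devices that communicate only with their neighbors, in the setting where the levels themselves are shared:

$$
\min_{x}\ F(x)=f^{(K)}\circ\cdots\circ f^{(1)}(x),\qquad f^{(k)}=\frac1N\sum_{n=1}^N f_n^{(k)} . \tag{1}
$$

Only device $n$ can access $f_n^{(k)}:\mathbb R^{d_{k-1}}\to\mathbb R^{d_k}$, and $d_K=1$. This structure appears when a level is a statistic of pooled data, or when a layer is split across machines. It also covers multi-step meta-learning with a distributed support set, since the local maps $u\mapsto u-\nu\nabla\mathcal L_n(u)$ average to a gradient step on the pooled loss.

Gao (2024) asked whether consensus errors and a large number of levels together spoil convergence. For the objective $\frac1N\sum_n f_n^{(K)}\circ\cdots\circ f_n^{(1)}$, he showed that the exponent of $\epsilon$ does not depend on $K$. In that objective each device evaluates its own composition, so no intermediate value has to cross the network. In Eq. (1), consensus is needed inside every level, and errors pass through all later levels. Rates with a level-independent exponent are known here too (Tarzanagh et al., 2023; Yang et al., 2023), but they do not determine how communication must grow with $K$.

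The direct method synchronizes one level at a time, with $2K-1$ successive averaging operations per gradient. This leaves two questions. *Can the dependence on depth be sublinear? Can it be removed?*

We answer both. Let $L$ be the usual smoothness constant of the composition, $\Delta$ the initial gap, and $1-\lambda$ the spectral gap.

1. We give an algorithm whose leading term is $O\big(\sqrt K\,L\Delta\,\epsilon^{-2}(1-\lambda)^{-1/2}\big)$ rounds, with no logarithmic factor (Theorem 2). A mini-batch version has linear speedup (Corollary 1).
2. We prove a matching lower bound for randomized algorithms that make few queries relative to the dimension (Theorem 3). Thus depth costs exactly a factor $\Theta(\sqrt K)$ over single-level optimization. The restriction is necessary, since devices that form and send whole Jacobians can avoid this factor (Proposition 1).
3. We determine the round complexity of evaluating $K$ nonexpansive levels, including the dependence on accuracy (Theorems 1 and 4).

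To our knowledge, these are the first sublinear upper bounds and the first lower bounds in $K$ for the communication rounds of Eq. (1).

## 2 Related Work

### 2.1 Multi-Level Compositional Optimization

On one machine, the rate of Yang et al. (2019) has an exponent that grows with $K$. Level-independent exponents were obtained by Zhang and Xiao (2021), Balasubramanian et al. (2022) and Jiang et al. (2022); see Jiang et al. (2026) for recent progress. These works count samples, whereas we count communication rounds.

### 2.2 Distributed Compositional Optimization

Gao (2024) obtained $O((1-\lambda)^{-2}\epsilon^{-3})$ rounds for averages of local compositions. Gao (2023) studied shared inner functions in two-level minimax problems.

The closest works on many shared levels are Tarzanagh et al. (2023) and Yang et al. (2023). The first gives a federated method with $O(\epsilon^{-2})$ rounds under a heterogeneity bound. The second gives a gossip method with linear speedup. Both focus on the dependence on accuracy. The sample complexity of Tarzanagh et al. has a better exponent than our Corollary 1, and we make no claim of sample optimality.

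### 2.3 Communication Complexity and Related Techniques

Single-level lower bounds were developed by Arjevani and Shamir (2015), Scaman et al. (2017), Sun and Hong (2019) and Lu and De Sa (2021). For smooth nonconvex problems, the worst-case number of rounds is of order $L\Delta\epsilon^{-2}(1-\lambda)^{-1/2}$.

We use several known ideas.

- Our correction variable is the integral term of dynamic consensus (Freeman et al., 2006) and EXTRA (Shi et al., 2015). We analyze it with a storage function in the sense of Willems (1972).
- The scale $\sqrt{K\log(1/\epsilon)}$ is familiar from polynomial approximation of $x^K$ (Newman and Rivlin, 1976). A related quadratic gap occurs between bomb and quantum query complexity (Lin and Lin, 2016). Those results concern linear maps, whereas our levels are arbitrary nonlinear maps.
- Our hard instances use slow rotations, as in the Zeno effect (Misra and Sudarshan, 1977). We combine them with the chain of Carmon et al. (2020), random rotations as in Woodworth et al. (2018), and pointer chasing (Nisan and Wigderson, 1993).

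## 3 Decentralized Optimization with Shared Levels

**Assumption 1.** The matrix $W$ is symmetric, doubly stochastic and supported on the edges and self-loops of the network. Apart from one eigenvalue equal to $1$, its eigenvalues lie in $[-\lambda,\lambda]$, where $0<\lambda<1$.

We use Chebyshev acceleration, as in Scaman et al. (2017). Let $q=\lceil(1-\lambda)^{-1/2}\rceil$, let $\mathsf T_q$ be the Chebyshev polynomial of degree $q$, and set

$$
M=\big(\mathsf T_q(W/\lambda)/\mathsf T_q(1/\lambda)\big)^2 .
$$

Since $\mathsf T_q(1/\lambda)\ge1+q^2(1/\lambda-1)\ge2$, the matrix $M$ fixes constant vectors and its other eigenvalues lie in $[0,1/4]$. One multiplication by $M$ takes $2q$ rounds.

### 3.1 Decentralized Multi-Level Evaluation

**Challenges.** A device can run through all $K$ of its own levels without communicating, but heterogeneity makes the result wrong. Corrections from earlier passes can repair this bias, but they are stale. If a correction step of size $\beta$ amplifies errors by $1+\Theta(\beta)$ per level, stability requires $\beta=O(1/K)$, and nothing is gained.

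Algorithm 1 balances its corrections so that the amplification is only $1+O(\beta^2)$ per level. We state it for general local maps $g_n^{(k)}$, because it is used for both the forward and the backward pass.

> **Algorithm 1 (DMLE).**
> *Input:* maps $g_n^{(k)}$, inputs $x_n$, a state $s_0=(v_{n,0}^{(k)},c_{n,0}^{(k)})_{n,k}$ with $\sum_nc_{n,0}^{(k)}=0$, $\beta\in(0,\frac14]$, and $T$. Put $\rho=1-\beta/2$.
>
> For $t=0,\dots,T-1$:
> 1. Without communication, device $n$ sets $u_{n,t}^{(0)}=x_n$ and computes, for $k=1,\dots,K$,
> $$u_{n,t}^{(k)}=(1-\beta)\,g_n^{(k)}\big(u_{n,t}^{(k-1)}\big)+\beta v_{n,t}^{(k)}-c_{n,t}^{(k)} .$$
> 2. For all $k$ at once,
> $$v_{n,t+1}^{(k)}=\sum_{n'}M_{nn'}u_{n',t}^{(k)},\qquad c_{n,t+1}^{(k)}=c_{n,t}^{(k)}+\beta\big(u_{n,t}^{(k)}-v_{n,t+1}^{(k)}\big).$$
>
> *Output:* the state $s_T$ and the estimates $\hat u_n^{(k)}=\sum_{t<T}\rho^{T-1-t}u_{n,t}^{(k)}\big/\sum_{t<T}\rho^{T-1-t}$.

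### 3.2 Decentralized Multi-Level Gradient Descent

Write $\nabla f$ for the transposed Jacobian. Backpropagation is itself a composition of averaged local maps, namely $p\mapsto\nabla f_n^{(k)}(\cdot)p$. Algorithm 2 therefore calls Algorithm 1 twice per step, and keeps both states from one step to the next.

> **Algorithm 2 (DMLGD).**
> *Input:* $x_0$, $L$, $\theta\in(0,\frac1{100}]$, $R_0$ and $R$. Put $\beta=1/(4\sqrt K)$ and $T=\lceil(2/\beta)\log(3/\theta^2)\rceil$. Both states start at zero, and $x_{n,r}=x_0$ for $r\le0$.
>
> For $r=-R_0,\dots,R-1$:
> 1. *Forward.* Run DMLE on $f_n^{(1)},\dots,f_n^{(K-1)}$ with inputs $x_{n,r}$. This gives $\hat u_n^{(k)}$, with $\hat u_n^{(0)}=x_{n,r}$.
> 2. *Backward.* Run DMLE with input $0$ on the constant map $\nabla f_n^{(K)}(\hat u_n^{(K-1)})$, followed by the maps $p\mapsto\nabla f_n^{(k)}(\hat u_n^{(k-1)})p$ for $k=K-1,\dots,1$. Call the last estimate $\hat p_{n,r}$.
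> 3. If $r\ge0$, set $x_{n,r+1}=\sum_{n'}\big(M^{\lceil\log_4(1/\theta)\rceil}\big)_{nn'}\big(x_{n',r}-\hat p_{n',r}/L\big)$.

In the stochastic version, each device replaces each local function by an average of $b$ samples, fixed throughout the step. Steps $r\le0$ share one mini-batch, and each later step draws a new one.

**Novelty.** The sequential work across levels is entirely local, and all levels are synchronized together. Each message contains one vector per level, and no Jacobian is ever formed.

## 4 Convergence Analysis

We first consider evaluation, where the last level may be vector-valued.

**Theorem 1.** *Suppose Assumption 1 holds and every $f_n^{(k)}$ is $1$-Lipschitz. Let $B\ge\|x\|+\sum_k\max_n\|f_n^{(k)}(0)\|$ and $\ell=\log(B/\epsilon)\ge1$. Run Algorithm 1 on these maps from the zero state, with $x_n=x$, $\beta=\min\{\frac14,\sqrt{\ell/K}\}$ and $T=\lceil10\ell/\beta\rceil$. Then $\frac1N\sum_n\|\hat u_n^{(K)}-F(x)\|^2\le\epsilon^2$, and the number of rounds is*

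$$
O\left(\frac{\sqrt{K\ell}+\ell}{\sqrt{1-\lambda}}\right).
$$

**Remark 1.** Gradient steps on smooth convex local losses are nonexpansive for the usual step sizes. Hence the $K$-th iterate of gradient descent on the pooled loss can be computed in $\tilde O(\sqrt{K/(1-\lambda)})$ rounds, however different the local losses are.

For optimization, let $K\ge2$.

**Assumption 2.** Every $f_n^{(k)}$ is $C_k$-Lipschitz, and its Jacobian is $L_k$-Lipschitz in operator norm. Moreover, $F(x_0)-\inf F\le\Delta$. We write $G=\prod_kC_k$ and fix

$$
L\ \ge\ \sum_{k=1}^KL_k\Big(\prod_{i<k}C_i\Big)^2\prod_{i>k}C_i .
$$

This is the usual bound on the smoothness of $F$. For $k<K$, measure the output of level $k$ in units of $C_1\cdots C_k$. This changes neither $F$, $G$, $L$ nor the iterates $x_{n,r}$. We therefore assume from now on that

$$
C_1=\dots=C_{K-1}=1,\qquad C_K=G,\qquad L\ge L_K+G\sum_{k<K}L_k .
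$$

In these units, let $B=\|x_0\|+\sum_{k<K}\max_n\|f_n^{(k)}(0)\|$. A bar denotes the mean over devices.

**Theorem 2.** *Under Assumptions 1 and 2, run Algorithm 2 with $\theta=\frac1{100}$, $R=\lceil36L\Delta/\epsilon^2\rceil$ and $R_0=\big\lceil\log_2\big(2+2(G+LB)/\sqrt{L\Delta}\big)\big\rceil$. Then $\frac1R\sum_{r=0}^{R-1}\|\nabla F(\bar x_r)\|^2\le\epsilon^2$, and the number of rounds is*

$$
O\left(\sqrt{\frac K{1-\lambda}}\left(\frac{L\Delta}{\epsilon^2}+R_0\right)\right).
$$

**Assumption 3.** We have $f_n^{(k)}=\mathbb E f_n^{(k)}(\cdot;\xi)$, with samples independent across devices and levels. Every sample function satisfies the Lipschitz and smoothness bounds of Assumption 2. For $k<K$ and all $u$, $\mathbb E\|f_n^{(k)}(u;\xi)-f_n^{(k)}(u)\|^2\le\sigma^2$.

**Corollary 1.** *Under Assumptions 1–3, keep $R$ and $R_0$, and set $\theta=1/(100\sqrt{KN})$ and $b=\lceil36K(G+L\sigma)^2/(N\epsilon^2)\rceil$. Then $\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla F(\bar x_r)\|^2\le\epsilon^2$. The round bound of Theorem 2 grows by a factor $O(\log(KN))$. For $\epsilon^2\le L\Delta$, the number of samples per device is*

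$$
O\left(\frac{K^2L\Delta(G+L\sigma)^2}{N\epsilon^4}+\frac{KL\Delta}{\epsilon^2}\right).
$$

**Remark 2.** The gain is in rounds. Each gradient step makes $O(\sqrt K)$ local passes, so local work and total traffic are a factor $O(\sqrt K)$ above those of the level-by-level method.

**Discussions.** The analysis rests on an energy inequality for one level (Lemma 1). The stored error of that level contracts by $1-\beta/2$ per pass, while the squared error passed to the next level grows by at most $1+\beta^2$. Over $K$ levels and $T$ passes, this gives the factor

$$
\exp(\beta^2K-\beta T/2),
$$

which explains the square root. A second observation removes the logarithm from Theorem 2. When the input moves by $\delta$, the ideal corrections of all $K$ levels together move by at most $\delta$ in Euclidean norm (Lemma 3). Warm starts therefore need only a constant-factor error reduction per step.

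## 5 Lower Bounds

Call a network *$D$-separated* if it contains sets $S_1$ and $S_2$, each with at least $N/3$ devices, at graph distance at least $D\ge1$. For example, take a path with $N$ divisible by $3$, and let $W$ be the identity minus a quarter of its Laplacian. Then $D=N/3$ is valid and $1-\lambda=\Theta(N^{-2})$, so $D=\Theta((1-\lambda)^{-1/2})$.

A *$Q$-query algorithm* proceeds in rounds and may use shared randomness. In each round, every device makes adaptive queries and then sends arbitrary messages to its neighbors. A query $(k,u,p,p')$ by device $n$ returns

$$
f_n^{(k)}(u),\qquad \nabla f_n^{(k)}(u)\,p,\qquad \nabla f_n^{(k)}(u)^\top p' .
$$

Each device makes at most $Q$ queries in total, whatever answers it receives. No span or zero-respecting condition is imposed. Algorithm 2 belongs to this class, with $Q$ independent of the dimension.

Below, $c$, $C$ and $K_0$ are positive absolute constants.

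**Theorem 3.** *Fix a $D$-separated network, $K\ge5$, $Q\ge1$, and $L,\Delta,\epsilon>0$ with $\epsilon^2\le cL\Delta$. There is a dimension, polynomial in $N$, $Q$, $K$ and $L\Delta/\epsilon^2$, with the following property. For every $Q$-query algorithm using at most*

$$
c\,D\sqrt K\,\frac{L\Delta}{\epsilon^2}
$$

*rounds, some instance satisfying Assumption 2 has $\mathbb E\|\nabla F(\hat x)\|^2>\epsilon^2$. Here $\hat x$ may be any function of the records of all devices. The instance has $x_0=0$, linear inner levels, a common outer function, and $G\le C\sqrt{L\Delta}$.*

On these instances $B=0$ and $R_0=O(1)$. Thus, on paths, Theorems 2 and 3 match up to an absolute constant in $K$, $L$, $\Delta$, $\epsilon$ and $1-\lambda$ simultaneously.

**Theorem 4.** *Fix a $D$-separated network, $K\ge K_0$, and $\epsilon=e^{-\ell}$ with $10\le\ell\le K$. Consider $1$-Lipschitz local maps with $B=1$, as in Theorem 1. Producing local outputs with $\mathbb E\frac1N\sum_n\|\hat u_n-F(x)\|^2\le\epsilon^2$ on every instance requires at least $cD\sqrt{K\ell}$ rounds in each of the following models.*

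*(a) $Q$-query algorithms, in dimension $O(KNQ)$, even for linear maps.*

*(b) Randomized protocols in which each device knows its own functions completely, local computation is unlimited, and each message has $\mathsf b$ bits, in dimension $O(K^3\log(NK\mathsf b))$.*

**Remark 3.** Part (b) allows messages whose length is exponential in the dimension divided by $K^3$. No encoding of gradients, Jacobians or derivatives of any fixed order can avoid it.

For optimization, by contrast, whole Jacobians do help.

**Proposition 1.** *Under Assumption 2, suppose devices may form and send whole Jacobians. On a network of diameter $D_0$, an $\epsilon$-stationary point can be found in $O\big(D_0(K+L\Delta/\epsilon^2)\big)$ rounds.*

## 6 Conclusion

When the levels of a composition are shared across a network, depth multiplies the worst-case number of rounds by $\Theta(\sqrt K)$ for methods based on Jacobian–vector products. Level-by-level synchronization is therefore suboptimal, and such methods cannot be fully level-independent in communication. It remains open whether the optimal number of rounds can be reached without the extra traffic noted in Remark 2.

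## A Appendix

### A.1 Terminologies

Bold symbols stack the variables of all devices, with norm $\|\mathbf v\|^2=\frac1N\sum_n\|v_n\|^2$. A common vector is identified with its constant stack. The orthogonal projection $\Pi$ replaces each component by the mean.

A *system* consists of inputs $\mathbf x$ and at most $K$ levels of $1$-Lipschitz local maps $\mathbf g^{(k)}$. Its *equilibrium* is defined by $\mathbf u_*^{(0)}=\mathbf x$ and

$$
\mathbf a_*^{(k)}=\mathbf g^{(k)}(\mathbf u_*^{(k-1)}),\qquad \mathbf u_*^{(k)}=\mathbf v_*^{(k)}=\Pi\mathbf a_*^{(k)},\qquad \mathbf c_*^{(k)}=(1-\beta)(I-\Pi)\mathbf a_*^{(k)} .
$$

Substitution shows that $s_*=(\mathbf v_*^{(k)},\mathbf c_*^{(k)})_k$ is a fixed point of Algorithm 1. The algorithm preserves $\Pi\mathbf c^{(k)}=0$. We measure states by

$$
\|s\|^2=\sum_k\big(\beta^2\|\mathbf v^{(k)}\|^2+\|\mathbf c^{(k)}\|^2\big).
$$

### A.2 Proof of Theorem 1

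**Lemma 1.** *With $\dagger$ denoting the pseudoinverse, define*

$$
\mathcal H_t^{(k)}=\frac\beta\rho\big\|\mathbf v_t^{(k)}-\mathbf v_*^{(k)}\big\|^2+\frac1\beta\big\langle\mathbf c_t^{(k)}-\mathbf c_*^{(k)},(I-M)^\dagger(\mathbf c_t^{(k)}-\mathbf c_*^{(k)})\big\rangle .
$$

*Then*

$$
\Big(1-\frac\beta\rho\Big)\big\|\mathbf u_t^{(k)}-\mathbf u_*^{(k)}\big\|^2+\mathcal H_{t+1}^{(k)}\le(1-\beta)\big\|\mathbf u_t^{(k-1)}-\mathbf u_*^{(k-1)}\big\|^2+\rho\,\mathcal H_t^{(k)} .
$$

*Proof.* Let $u,v,c$ be the deviations from equilibrium at level $k$ and pass $t$. Let $v^+,c^+$ be those at pass $t+1$, and let $a=\mathbf g^{(k)}(\mathbf u_t^{(k-1)})-\mathbf a_*^{(k)}$. The updates give

$$
u+c=(1-\beta)a+\beta v,\qquad v^+=Mu,\qquad c^+=c+\beta(I-M)u .
$$

Since $\|a\|\le\|\mathbf u_t^{(k-1)}-\mathbf u_*^{(k-1)}\|$, it suffices to prove the claim with $\|a\|^2$ on the right. We do so in each eigenspace of $M$. In each one, convexity gives

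$$
\|u+c\|^2\le(1-\beta)\|a\|^2+\beta\|v\|^2 . \tag{2}
$$

For the eigenvalue $1$, we have $c=c^+=0$ and $v^+=u$, so the claim is exactly Eq. (2).

For an eigenvalue $\mu\in[0,\frac14]$, put $h=1-\mu$. Expanding $\|c^+\|^2$ gives

$$
\|u+c\|^2=(1-\beta h)\|u\|^2+\frac{\|c^+\|^2-(1-\beta h)\|c\|^2}{\beta h}.
$$

We have $1-\beta h\le\rho$. Also, $v^+=\mu u$ and $\mu\le\rho\le1$ imply

$$
(1-\beta/\rho)\|u\|^2+(\beta/\rho)\|v^+\|^2\le(1-\beta+\beta\mu)\|u\|^2=(1-\beta h)\|u\|^2 .
$$

Combining these facts with Eq. (2) proves the claim. ∎

**Lemma 2.** *If $T\ge2/\beta$, then $\|s_T-s_*\|^2$ and every $\|\hat{\mathbf u}^{(k)}-\mathbf u_*^{(k)}\|^2$ are at most $2e^{\beta^2K-\beta T/2}\|s_0-s_*\|^2$.*

*Proof.* Put $Y_k=(1-\beta/\rho)\sum_{t<T}\rho^{T-1-t}\|\mathbf u_t^{(k)}-\mathbf u_*^{(k)}\|^2$, so $Y_0=0$. Multiply Lemma 1 by $\rho^{T-1-t}$ and sum over $t$. This gives

$$
Y_k+\mathcal H_T^{(k)}\le\Lambda Y_{k-1}+\rho^T\mathcal H_0^{(k)},\qquad \Lambda=\frac{1-\beta}{1-\beta/\rho}=1+\frac{\beta^2/2}{\rho-\beta}\le1+\beta^2 .
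$$

By induction on $k$,

$$
Y_k+\sum_{i\le k}\mathcal H_T^{(i)}\le\Lambda^K\rho^T\sum_i\mathcal H_0^{(i)}\le e^{\beta^2K-\beta T/2}\sum_i\mathcal H_0^{(i)} .
$$

Since $\rho\ge\frac78$ and $(I-M)^\dagger$ has eigenvalues in $[1,\frac43]$ on the range of $I-\Pi$,

$$
\|s_t-s_*\|^2\le\beta\sum_i\mathcal H_t^{(i)}\le\tfrac43\|s_t-s_*\|^2 .
$$

This proves the bound on the state. For the estimates, the weights sum to $2(1-\rho^T)/\beta\ge1/\beta$, and $1-\beta/\rho\ge\frac57$. Jensen's inequality gives $\|\hat{\mathbf u}^{(k)}-\mathbf u_*^{(k)}\|^2\le\frac75\beta Y_k$, and $\frac75\cdot\frac43\le2$. ∎

**Lemma 3.** *For two systems $(\mathbf x,\mathbf g)$ and $(\tilde{\mathbf x},\tilde{\mathbf g})$, let*

$$
E=\|\mathbf x-\tilde{\mathbf x}\|+\sum_k\big\|\mathbf g^{(k)}(\mathbf u_*^{(k-1)})-\tilde{\mathbf g}^{(k)}(\mathbf u_*^{(k-1)})\big\| .
$$

*Then $\|\mathbf u_*^{(k)}-\tilde{\mathbf u}_*^{(k)}\|\le E$ for all $k$, and $\|s_*-\tilde s_*\|^2\le(1+\beta^2K)E^2$.*

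*Proof.* Call the summands of $E$ in order $e_0,e_1,\dots$. Put $X_k=\|\mathbf u_*^{(k)}-\tilde{\mathbf u}_*^{(k)}\|$ and $Z_k=\|(I-\Pi)(\mathbf a_*^{(k)}-\tilde{\mathbf a}_*^{(k)})\|$. Orthogonality and nonexpansiveness give $X_k^2+Z_k^2\le(X_{k-1}+e_k)^2$. By induction,

$$
X_k^2+\sum_{i\le k}Z_i^2\le(e_0+\dots+e_k)^2 .
$$

Both claims follow. ∎

*Proof of Theorem 1.* Apply Lemma 3 with the zero system as the first system. It gives $\|s_*\|^2\le e^{\beta^2K}B^2$. We have $\beta^2K\le\ell$ and $\beta T\ge10\ell$. By Lemma 2, the squared error is at most $2e^{-3\ell}B^2\le\epsilon^2$. Finally, $T=O(\sqrt{K\ell}+\ell)$, and each pass takes $O((1-\lambda)^{-1/2})$ rounds. ∎

### A.3 Proof of Theorem 2 and Corollary 1

With the parameters of Algorithm 2, Lemma 2 reduces distances by a factor $\theta$, and Lemma 3 gives $\|s_*-\tilde s_*\|\le2E$.

The exact level values and adjoints at $x$ are

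$$
u^{(0)}=x,\quad u^{(k)}=f^{(k)}(u^{(k-1)}),\qquad p^{(K)}=1,\quad p^{(k-1)}=\nabla f^{(k)}(u^{(k-1)})p^{(k)} .
$$

Thus $p^{(0)}=\nabla F(x)$, and $\|p^{(k)}\|\le G$ for $k<K$. Suppose the Jacobians of the backward system are taken at points within $\eta$ of the exact values. Then the perturbation in Lemma 3 satisfies

$$
E\le\Big(L_K+G\sum_{k<K}L_k\Big)\eta\le L\eta . \tag{3}
$$

In particular, $F$ is $L$-smooth.

Let $F_r$ be the composition of the averaged maps used in step $r$, so $F_r=F$ without sampling. Let $s(F_r,x)$ be the pair of forward and backward equilibria at the common input $x$, with Jacobians taken at the exact level values of $F_r$. For such pairs put $\|s\|_L=L\|s^{\rm f}\|+\|s^{\rm b}\|$.

Let $s_r$ be the pair of states at the start of step $r$. Define

$$
\begin{aligned}
\chi_r&=\|\mathbf x_r-\bar x_r\|, & \gamma_r&=\|\nabla F(\bar x_r)\|,\\
\varepsilon_r&=\|\hat{\mathbf p}_r-\nabla F_r(\bar x_r)\|, & \zeta_r&=\|\nabla F_r(\bar x_r)-\nabla F(\bar x_r)\|,\\
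\nu_r&=\|s(F_r,\bar x_r)-s(F,\bar x_r)\|_L, & \Gamma_r&=\|s_r-s(F_r,\bar x_r)\|_L+L\chi_r/\theta .
\end{aligned}
$$

**Lemma 4.** *For $r<0$, $\Gamma_{r+1}\le\Gamma_r/2$. For $r\ge0$,*

$$
\varepsilon_r\le4\theta\Gamma_r,\qquad \Gamma_{r+1}\le\tfrac12\Gamma_r+4\gamma_r+4\zeta_r+\nu_r+\nu_{r+1} .
$$

*Proof.* Let $e^{\rm f}$ and $e^{\rm b}$ be the forward and backward distances from $s_r$ to $s(F_r,\bar x_r)$.

The forward call has inputs $\mathbf x_r$ instead of $\bar x_r$. By Lemmas 2 and 3, all its estimates are within

$$
\theta(e^{\rm f}+2\chi_r)+\chi_r\le\eta:=\theta e^{\rm f}+2\chi_r
$$

of the exact values. Its final state is within $\theta(e^{\rm f}+2\chi_r)+2\chi_r\le3\theta\Gamma_r/L$ of $s^{\rm f}(F_r,\bar x_r)$.

For the backward call, Eq. (3) and the same lemmas give

$$
\varepsilon_r\le\theta(e^{\rm b}+2L\eta)+L\eta\le4\theta\Gamma_r .
$$

Its final state is within $\theta(e^{\rm b}+2L\eta)+2L\eta\le6\theta\Gamma_r$ of $s^{\rm b}(F_r,\bar x_r)$. Hence $\|s_{r+1}-s(F_r,\bar x_r)\|_L\le9\theta\Gamma_r$. This proves the claim for $r<0$, where the inputs and maps do not change.

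For $r\ge0$, the mixing in Step 3 gives

$$
L\chi_{r+1}/\theta\le L\chi_r+\varepsilon_r\le5\theta\Gamma_r .
$$

Lemma 3 and Eq. (3) give

$$
\|s(F,\bar x_{r+1})-s(F,\bar x_r)\|_L\le4L\|\bar x_{r+1}-\bar x_r\|\le4\gamma_r+4\zeta_r+16\theta\Gamma_r .
$$

Add these bounds, together with $\nu_r+\nu_{r+1}$ for passing between $F$ and the sampled objectives. The coefficient of $\Gamma_r$ is $30\theta\le\frac12$. ∎

**Lemma 5.** *Under Assumption 3, let $\omega=(G+L\sigma)\sqrt{K/(Nb)}$. Then $\mathbb E\zeta_r^2\le\omega^2$ and $\mathbb E\nu_r^2\le16KN\omega^2$.*

*Proof.* Condition on $\bar x_r$, which is independent of the mini-batch of step $r$. Tildes denote mini-batch quantities. We have

$$
\tilde u^{(k)}-u^{(k)}=(\tilde f^{(k)}-f^{(k)})(\tilde u^{(k-1)})+\big[f^{(k)}(\tilde u^{(k-1)})-f^{(k)}(u^{(k-1)})\big].
$$

Given the lower levels, the first term is centered and has second moment at most $\sigma^2/(Nb)$. Hence $\mathbb E\|\tilde u^{(k)}-u^{(k)}\|^2\le K\sigma^2/(Nb)$.

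Let $\check p^{(k)}$ be the adjoints formed from mini-batch Jacobians at the true values $u^{(k-1)}$. As in Eq. (3), $\nabla F_r(\bar x_r)-\check p^{(0)}$ has root mean square at most $L\sigma\sqrt{K/(Nb)}$. Moreover,

$$
\check p^{(k-1)}-p^{(k-1)}=(\nabla\tilde f^{(k)}-\nabla f^{(k)})\check p^{(k)}+\nabla f^{(k)}\,(\check p^{(k)}-p^{(k)}) .
$$

Given the higher levels, the first term is centered and has second moment at most $G^2/(Nb)$. Thus $\mathbb E\|\check p^{(0)}-p^{(0)}\|^2\le KG^2/(Nb)$, which proves the first claim.

For $\nu_r$, apply Lemma 3 with the true system first. The forward perturbation $E^{\rm f}$ has root mean square at most $K\sigma/\sqrt b$. The backward perturbation is at most $LE^{\rm f}$ plus $K$ sampling errors at the true values and adjoints. Each of these errors has root mean square at most $G/\sqrt b$. So $\nu_r$ has root mean square at most $(4LK\sigma+2KG)/\sqrt b\le4\sqrt{KN}\,\omega$. ∎

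*Proof of Theorem 2 and Corollary 1.* Comparison with the zero system gives $\|s(F,x_0)\|_L\le2(G+LB)$. After the warm-up, Lemma 4 therefore yields $\Gamma_0\le\sqrt{L\Delta}+\nu_0$.

Write $[z]=(\sum_{r=0}^{R-1}\mathbb Ez_r^2)^{1/2}$. Lemma 4 and the triangle inequality give

$$
[\Gamma]\le2\sqrt{L\Delta}+8[\gamma]+8[\zeta]+6[\nu].
$$

Since $M$ preserves means and $F$ is $L$-smooth,

$$
F(\bar x_{r+1})\le F(\bar x_r)-\frac{\gamma_r^2}{2L}+\frac{(\varepsilon_r+\zeta_r)^2}{2L}.
$$

Summing gives $[\gamma]\le\sqrt{2L\Delta}+4\theta[\Gamma]+[\zeta]$. Substituting the bound on $[\Gamma]$ and using $\theta\le\frac1{100}$, we obtain

$$
[\gamma]\le2.3\sqrt{L\Delta}+2[\zeta]+36\theta[\nu].
$$

The first term is at most $0.4\,\epsilon\sqrt R$. Without sampling, the other two vanish. Under the parameters of Corollary 1, we have $\omega\le\epsilon/6$, and Lemma 5 bounds their sum by $3.44\,\omega\sqrt R\le0.6\,\epsilon\sqrt R$.

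Each step uses $O(\sqrt K\log(1/\theta))$ multiplications by $M$. Each device draws $KbR$ samples in total. ∎

### A.4 Proof of Theorem 3

Let $U_1,\dots,U_j$ be independent Haar-distributed orthogonal $d\times d$ matrices, and let $V=U_j\cdots U_1$. The *holders* of $U_i$ are the devices in $S_1$ for odd $i$, and those in $S_2$ for even $i$. A *product* is an evaluation of $U_iy$ or $U_i^\top y$ at a chosen $y$.

**Lemma 6.** *For $m\ge2$, there are $jm$ levels of $1$-Lipschitz linear local maps on $\mathbb R^{2d}$ whose averaged composition sends $(y,0)$ to $\kappa^j(Vy,0)$. The number $\kappa\in[e^{-18/m},1]$ depends only on $m$. A query to one of these maps can be answered with at most six products, all with a matrix held by the querying device.*

*Proof.* Put $\phi=\pi/(2m)$, $\tau=\tan\phi\le2/m$, $a=(1+9\tau^2)^{-1/2}$, and

$$
J_i=\begin{pmatrix}0&-U_i^\top\\U_i&0\end{pmatrix}.
$$

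Then $J_i^\top=-J_i$ and $J_i^2=-I$. Stage $i$ has $m$ levels. If $S$ is the set of holders of $U_i$, device $n$ uses the map

$$
a\Big(I+\frac N{|S|}\mathbf 1[n\in S]\,\tau J_i\Big)
$$

at each of these levels. Its norm is at most $1$, because $N/|S|\le3$.

The average map is $a(I+\tau J_i)=(a/\cos\phi)e^{\phi J_i}$. Its $m$-th power is $\kappa J_i$, where $\kappa=(a/\cos\phi)^m$. We have $1\ge\kappa\ge a^m\ge e^{-18/m}$.

Compose the last level of the stage with the swap of the two blocks. The stage then sends $(y,0)$ to $\kappa(U_iy,0)$. Each of the three answers to a query needs at most two products. ∎

**Lemma 7.** *Let $j\ge2$. Consider an experiment whose auxiliary randomness is independent of the $U_i$. It accesses these matrices only through at most $Q_0$ products, where $1\le Q_0\le d/2$, and it has three phases.*

1. *A preliminary phase is run with no restriction on who performs products, and its record becomes public.*
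2. *Using fresh randomness, a public unit vector $w$ is drawn uniformly from a subspace of dimension at least $d/2$ determined by that record.*
3. *The network runs for $(j-1)D$ rounds, during which only holders perform products.*

*Then every $y$ with $\|y\|\le1$ that is determined by the full record satisfies*

$$
\mathbb E\langle y,Vw\rangle^2\le2(j+1)Q_0/d .
$$

*The same holds with $V^\top$ in place of $V$.*

*Proof.* Divide the third phase into slots $1,\dots,j-1$ of $D$ rounds each. The preliminary phase is slot $0$.

The products with $U_i$ made by the end of slot $i-1$ determine $U_i$ on a subspace of dimension at most $Q_0$. This subspace is spanned by the inputs to $U_i$ and the outputs of $U_i^\top$. Let $P_i$ project onto it, and let $P_{j+1}$ project onto the span of $y$. Put $w_0=w$ and $w_i=U_iw_{i-1}$. The choice of $w$ gives $\mathbb E\|P_1w_0\|^2\le2Q_0/d$.

Fix $i$. Condition on the auxiliary randomness, all the other matrices, and the products with $U_i$ up to the end of slot $i-1$. This determines $w_{i-1}$ and $P_i$.

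It also determines $P_{i+1}$. For $i<j$, an answer obtained by a holder of $U_i$ during slot $i$ cannot affect a holder of $U_{i+1}$ during the same slot, because they are at distance at least $D$. For $i=j$, the experiment ends with slot $j-1$.

The record we have conditioned on is unchanged if $U_i$ is multiplied on the right by an orthogonal map fixing the range of $P_i$ pointwise. Hence $U_i$ is conditionally a Haar isometry on the orthogonal complement of that range. So $w_i$ is the fixed vector $U_iP_iw_{i-1}$ plus a centered, spherically symmetric vector. The latter has norm at most $1$ and lies in a space of dimension at least $d/2$. Therefore

$$
\mathbb E\|P_{i+1}w_i\|^2\le\mathbb E\|P_iw_{i-1}\|^2+2Q_0/d .
$$

Summing over $i$ proves the claim. For $V^\top$, reverse the order and transpose the matrices. The holders still alternate. ∎

*Proof of Theorem 3.*

**The chain.** Following Carmon et al. (2020), let $\Psi(s)=\exp(1-(2s-1)^{-2})$ for $s>\frac12$ and $\Psi(s)=0$ otherwise. Let $\Phi(s)=\sqrt e\int_{-\infty}^se^{-r^2/2}\,dr$. Define

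$$
\psi(s,s')=\Psi(-s)\Phi(-s')-\Psi(s)\Phi(s'),\qquad \varphi(w)=\sum_{t=1}^H\psi(w_{t-1},w_t),\qquad w_0:=1 .
$$

We use the following properties.

- The first and second derivatives of $\psi$ are bounded by absolute constants, and $\psi(s,s')=0$ for $|s|\le\frac12$.
- We have $\varphi(0)-\inf\varphi\le12H$ and $\|\nabla\varphi\|\le\varrho:=23\sqrt H$ (Carmon et al., 2020).
- If $t$ is the first index with $|w_t|<1$, then $\partial_t\varphi(w)\le-\Psi(|w_{t-1}|)\Phi'(w_t)<-1$. Indeed, all terms of this derivative are nonpositive.

**The instance.** Take $m=j=\lfloor\sqrt{K-1}\rfloor$. The inner levels first send $x$ to $(x,x,0)/\sqrt2$. They keep the first block and apply Lemma 6 to the other two. The initial embedding is merged with the first level, and unused levels are identities. Their output is $(x,\kappa^jVx,0)/\sqrt2$, with $\kappa^j\ge e^{-18}$.

Generate orthonormal vectors $z_1,\dots,z_H$ in order, using independent Gaussian vectors and Gram–Schmidt orthogonalization.

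- For odd $t$, draw $z_t$ uniformly among unit vectors orthogonal to $z_1,\dots,z_{t-1}$.
- For even $t$, draw $Vz_t$ uniformly among unit vectors orthogonal to $Vz_1,\dots,Vz_{t-1}$.

Conditional on the matrices, this is a uniformly random orthonormal family.

Let $\mathcal R$ be a smooth radial $1$-Lipschitz map that is the identity on the ball of radius $8\varrho$ and has range in the ball of radius $16\varrho$. By rescaling a fixed radial profile, we may take its Jacobian to be $O(1/\varrho)$-Lipschitz. Let $\mu(0)=0$ and $\mu'(r)=\min\{r/4,2\varrho\}$. Set

$$
h(x,y)=\mu(\|x\|)+\sum_{t\text{ odd}}\psi\big(\langle\mathcal Rx,z_{t-1}\rangle,\langle\mathcal Rx,z_t\rangle\big)+\sum_{t\text{ even}}\psi\big(\langle\mathcal Ry,Vz_{t-1}\rangle,\langle\mathcal Ry,Vz_t\rangle\big),
$$

where the first argument for $t=1$ is $1$. We call the $t$-th summand *link $t$*.

Within each sum, different links use orthogonal directions. Hence $h$ is $O(\sqrt H)$-Lipschitz and $O(1)$-smooth. With $Z=[z_1,\dots,z_H]$,

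$$
h_0(x):=h(x,Vx)=\varphi(Z^\top\mathcal Rx)+\mu(\|x\|).
$$

If $\|x\|\ge8\varrho$, then $\|\nabla h_0(x)\|\ge2\varrho-\varrho>1$. Otherwise, suppose $|\langle x,z_H\rangle|<1$, and let $t$ be the first index with $|\langle x,z_t\rangle|<1$. Then $\langle\nabla h_0(x),z_t\rangle\le-1+\frac14$. Thus

$$
|\langle\mathcal Rx,z_H\rangle|<1\quad\Longrightarrow\quad\|\nabla h_0(x)\|\ge\tfrac34 . \tag{4}
$$

Give every device the outer function

$$
f^{(K)}(u,u',u'')=\frac{L\varsigma^2}{C'}\,h\Big(\frac{\sqrt2\,u}\varsigma,\frac{\sqrt2\,u'}{\kappa^j\varsigma}\Big),\qquad \varsigma=\frac{4C'\epsilon}L,\qquad H=\Big\lfloor\frac{L\Delta}{192C'\epsilon^2}\Big\rfloor .
$$

For a large enough absolute constant $C'$, this function is $L$-smooth and $O(\sqrt{L\Delta})$-Lipschitz. Moreover, $F(0)-\inf F\le\Delta$ and $\nabla F(x)=4\epsilon\nabla h_0(x/\varsigma)$. So Assumption 2 holds. For small enough $c$, we also have $H\ge2$.

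**An ideal execution.** Fix the algorithm's randomness. Run it for $H-1$ epochs of $(j-1)D$ rounds each, with a modified outer oracle.

At the start of epoch $t$, make $z_s$ and $Vz_s$ public for all $s<t$. This takes at most $j$ additional products per epoch. Then publish $z_t$ if $t$ is odd, or $Vz_t$ if $t$ is even. During epoch $t$, answer outer queries using only $\mu$ and links $1,\dots,t$. These depend only on public vectors. The whole execution uses at most $Q_0=6NQ+jH$ products.

Express an outer query in epoch $t$ in the coordinates $(x,y)$ of $h$. The true and modified answers agree if every link $s>t$ has a first argument of absolute value below $\frac12$. We bound the second moments of these arguments.

- Link $t+1$ has first argument $\langle\mathcal Ry,Vz_t\rangle$ for odd $t$, and $\langle\mathcal Rx,z_t\rangle$ for even $t$. Apply Lemma 7, with everything before the publication of the new vector as the preliminary phase. The second moment is at most $(16\varrho)^2\cdot2(j+1)Q_0/d$.
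- Every later link involves a vector not yet drawn. Conditional on the matrices and the execution so far, this vector is uniform on a sphere in dimension at least $d/2$. The second moment is at most $(16\varrho)^2\cdot2/d$.

The second bound also applies to $\langle\mathcal R(\hat x/\varsigma),z_H\rangle$.

There are at most $(NQ+1)H$ inner products to control. Take $d$ to be a large enough constant multiple of $jH^2NQQ_0$. By Markov's inequality and a union bound, all of them have absolute value below $\frac12$ with probability at least $\frac12$.

On this event, induction over the queries shows that the true and ideal executions coincide. Eq. (4) then gives $\|\nabla F(\hat x)\|\ge3\epsilon$. Hence $\mathbb E\|\nabla F(\hat x)\|^2\ge4.5\,\epsilon^2$.

Averaging over the algorithm's randomness yields a fixed instance with the same bound. The number of rounds covered is $(H-1)(j-1)D=\Omega(D\sqrt K\,L\Delta/\epsilon^2)$. ∎

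### A.5 Proof of Theorem 4

Take $m=\lceil6\sqrt{K/\ell}\rceil$ and $j=\lfloor K/m\rfloor\ge\sqrt{K\ell}/7-1$. Unused levels are identities. In the notation of Lemma 6,

$$
\kappa^j\ge e^{-18K/m^2}\ge e^{-\ell/2}\ge140\,\epsilon .
$$

**Part (a).** Use the maps of Lemma 6 with input $(w,0)$, where $w$ is a uniformly random unit vector. Let $Q_0=6NQ$ and $d=4(j+1)Q_0$.

Suppose there are at most $(j-1)D$ rounds. Let $y$ be the normalized first block of a device's output, or $0$ if that block is zero. The squared error of this device is at least $\kappa^{2j}(1-\langle y,Vw\rangle^2)$. By Lemma 7, its expectation is at least $\kappa^{2j}/2>\epsilon^2$.

**Part (b).** In pointer chasing, Alice and Bob each hold a map from $\{1,\dots,A\}$ to itself. Starting from $q_0=1$, they apply their maps alternately to obtain $q_1,\dots,q_j$. We use the following consequence of Nisan and Wigderson (1993). A public-coin protocol with at most $j-2$ messages that finds $q_j$ with probability at least $\frac23$ on every input must exchange $\Omega(A/j^2)-O(j\log A)$ bits.

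Let $\delta=1/(2K)$. To each word $\omega$ over $\{1,\dots,A\}$ of length at most $j+1$, assign a public unit vector $e_\omega\in\mathbb R^d$. Choose them so that distinct vectors have inner product at most $\delta$ in absolute value. Random sign vectors achieve this with $d=O(K^3\log A)$.

For a word $\omega$ of length $i$, let $\omega^+$ be obtained by applying the $i$-th player's map to its last letter and appending the result. The map $\omega\mapsto\omega^+$ is injective. Put

$$
\xi_\omega(\vartheta)=(\cos\vartheta\;e_\omega,\ \sin\vartheta\;e_{\omega^+}).
$$

For distinct words of length $i$ and any $\vartheta$, the squared distance between these points lies in $[2(1-\delta),2(1+\delta)]$.

We now imitate Lemma 6, with $S_1$ holding Alice's map and $S_2$ holding Bob's. Consider level $l\in\{0,\dots,m-1\}$ of stage $i$, with holder set $S$. Let $r=((1-\delta)a/\cos\phi)^{(i-1)m+l}$.

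Devices outside $S$ use the map $(1-\delta)aI$. Devices in $S$ send $0$ to $0$ and, for every word $\omega$ of length $i$, send

$$
r\,\xi_\omega(l\phi)\ \longmapsto\ (1-\delta)\,a\,r\Big[\xi_\omega(l\phi)+\frac N{|S|}\,\tau\,\xi_\omega\big(l\phi+\tfrac\pi2\big)\Big].
$$

Each image equals $r'\xi_\omega(\vartheta')$, where $r'\le(1-\delta)r$ and $\vartheta'$ do not depend on $\omega$. Since $(1-\delta)^2(1+\delta)\le1-\delta$, this map is $1$-Lipschitz on its finite domain. Kirszbraun's theorem extends it to a $1$-Lipschitz map on $\mathbb R^{2d}$.

The average map advances the angle by $\phi$ and multiplies $r$ by $(1-\delta)a/\cos\phi$. Swap the blocks after each stage. The input $(e_{(q_0)},0)$ then produces the output

$$
r_*\,(e_{(q_0,\dots,q_j)},0),\qquad r_*\ge\kappa^j/2\ge70\,\epsilon .
$$

Distinct possible outputs are at distance at least $70\epsilon$. By Markov's inequality, the estimate of a uniformly random device therefore identifies $q_j$ with probability greater than $\frac23$.

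Finally, Alice and Bob can simulate an $R$-round protocol in slots of $D$ rounds. Suppose both know all messages sent before a slot.

- Alice can compute all messages sent by $S_1$ during the slot, because messages sent by $S_2$ in that slot cannot reach $S_1$ in time. Bob can do the same for $S_2$.
- They exchange these messages. Both can then simulate the remaining devices, whose functions are public.

One last message announces $q_j$. The simulation uses $2\lceil R/D\rceil+1$ messages and at most $RN^2\mathsf b+\lceil\log_2A\rceil$ bits.

If $2\lceil R/D\rceil+1\le j-2$, then $R\le KN$. Choosing $A$ to be a sufficiently large polynomial in $NK\mathsf b$ contradicts the pointer-chasing bound. Hence $R=\Omega(Dj)=\Omega(D\sqrt{K\ell})$. ∎

### A.6 Proof of Proposition 1

The method is a form of multiple shooting (Bock and Plitt, 1984). An exact average takes $O(D_0)$ rounds on a spanning tree. First compute the exact level values $\hat u^{(k)}$ at $x_0$, using $K-1$ averages.

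In step $r$, average the values and Jacobians of all levels at the points $\hat u^{(k-1)}$ simultaneously. Set

$$
p_r=\nabla f^{(1)}(\hat u^{(0)})\cdots\nabla f^{(K)}(\hat u^{(K-1)}),\qquad x_{r+1}=x_r-\frac{p_r}{4L} .
$$

Then update the points locally by

$$
\hat u_+^{(0)}=x_{r+1},\qquad \hat u_+^{(k)}=f^{(k)}(\hat u^{(k-1)})+\nabla f^{(k)}(\hat u^{(k-1)})^\top\big(\hat u_+^{(k-1)}-\hat u^{(k-1)}\big).
$$

Let $\eta_r$ be the largest distance between these points and the exact level values at $x_r$, so $\eta_0=0$. We have $\|p_r\|\le G$, and Eq. (3) gives $\|p_r-\nabla F(x_r)\|\le L\eta_r$. Summing the Taylor remainders over the inner levels yields

$$
\eta_{r+1}\le\frac L{2G}\Big(\eta_r+\frac{\|p_r\|}{4L}\Big)^2 .
$$

By induction, $\eta_r\le G/(4L)$ and $\eta_{r+1}\le\frac14\big(\eta_r+\|p_r\|/(4L)\big)$. With $\gamma_r=\|\nabla F(x_r)\|$, this gives $L\eta_{r+1}\le\frac5{16}L\eta_r+\frac1{16}\gamma_r$. Hence $\sum_r(L\eta_r)^2\le\frac1{121}\sum_r\gamma_r^2$.

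Smoothness gives $F(x_{r+1})\le F(x_r)-\big(\gamma_r^2-(L\eta_r)^2\big)/(8L)$. Therefore $\sum_r\gamma_r^2\le9L\Delta$, and $\lceil9L\Delta/\epsilon^2\rceil$ steps suffice. ∎
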